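# Model-free guarantees for the binormal rank posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binormal rank likelihood yields a posterior distribution for the area under the receiver operating characteristic curve (AUC). Its known guarantees assume that the binormal model is true, and we ask what can be guaranteed when it is not. We show that, for any data, the posterior is log-concave in the logarithms of the scale parameter and of the spacings between latent scores. If the two samples overlap, it concentrates at the root-$N$ rate, where $N$ is the total sample size, and a Gibbs sampler on the spacings converges in $O(\log N)$ sweeps. We also determine how far it can be from the truth. If $\hat\theta$ is the Mann–Whitney statistic, then the posterior mean of $\Phi^{-1}(\mathrm{AUC})$ lies between $-\{(1-\hat\theta)/\hat\theta\}^{1/2}$ and $\{\hat\theta/(1-\hat\theta)\}^{1/2}$ at every sample size, and neither bound can be improved.

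## 1 Introduction

The receiver operating characteristic (ROC) curve describes how well a score separates cases from controls, and the area under it is its usual summary. If $U$ and $V$ are independent scores of a case and a control, this area is $\theta^\star=\mathsf P(U>V)$. The data are independent samples $U_1,\dots,U_m$ and $V_1,\dots,V_n$, and the nonparametric estimate of $\theta^\star$ is the Mann–Whitney statistic
$$\hat\theta=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n1(U_i>V_j).$$

Much of ROC analysis assumes *binormality*, meaning that some increasing transformation makes both scores normal. Gu and Ghosal (2009) remove the unknown transformation by using the likelihood of the ranks. We call the result the *rank posterior*.

Wang and Martin (2019) argue that binormality is implausible in machine learning, and propose a Gibbs posterior instead. It has three properties that need no model: it concentrates at the parametric rate, it is centered near $\hat\theta$, and it is easy to compute. Their experiments cast doubt on all three for the rank posterior. Its intervals undercover, its bias is larger, and two runs of 300,000 iterations on the same data give visibly different answers. They suggest that its mean may converge to $\theta^\star$, but slowly.

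This raises a question: how much of the model-free behavior of the Gibbs posterior does the rank posterior share? We show that it shares the concentration and, with a new sampler, the ease of computation. The centering survives in a weaker form, which we determine exactly. For example, a classifier with true AUC $1/2$ can be assigned a limiting AUC anywhere between $\Phi(-1)\approx0.16$ and $\Phi(1)\approx0.84$, and nowhere else. All three guarantees are deterministic statements about the observed ordering, so they do not depend on how the data were generated.

Section 2 reviews the rank posterior and related work. Section 3 rewrites the posterior in terms of spacings and states the three main theorems. Section 4 gives examples with explicit bias, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Background

### 2.1 Binormality and the rank posterior

The binormal model says that $H(U)\sim\mathsf N(a,b^2)$ and $H(V)\sim\mathsf N(0,1)$ for some increasing $H$. The AUC is then $\Phi(\eta)$, where
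$$\eta=a(1+b^2)^{-1/2}.$$
Write $\beta=\log b$ and $\vartheta=(a,\beta)$. We use the flat prior on $\vartheta\in\mathbb R^2$. This is the prior proportional to $b^{-2}$ on $(a,b^2)$ used by Wang and Martin (2019).

Assume throughout that $m,n\ge2$ and that there are no ties, and put $N=m+n$. Let $\mathcal U$ and $\mathcal V$ be the sets of ranks of the cases and controls. The latent scores $H(U_i)$ and $H(V_j)$, in increasing order, are $x_1<\dots<x_N$. On this ordered cone, the joint posterior is
$$\Pi(dx,d\vartheta)\propto b^{-m}\exp\Big\{-\frac1{2b^2}\sum_{k\in\mathcal U}(x_k-a)^2-\frac12\sum_{k\in\mathcal V}x_k^2\Big\}\,dx\,d\vartheta. \tag{1}$$
Its $\vartheta$-marginal is the rank posterior. We write $\mathsf E$ and $\mathsf{Var}$ for moments under $\Pi$, with the data fixed.

Gu and Ghosal (2009) prove consistency for almost every parameter value when the model is true. For transformation regression with a common variance, Bickel and Ritov (1997) give asymptotic theory under the model, and the rank likelihood is log-concave in the regression coefficients (see Hoff and Basu, 2026). That concavity argument does not cover an unknown $b$, because (1) is not log-concave in $(x,a,\beta)$.

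### 2.2 Robustness of the binormal AUC

The effect of departures from binormality has been studied through examples and simulation. Hanley (1988, 1996) and Hajian-Tilaki et al. (1997) find small biases, and Walsh (1997) describes limits to this robustness. These studies concern particular distributions and give no worst-case bound.

There are also moment inequalities for the AUC when the means and variances of the scores are known (e.g., Clarkson et al., 2009). Here the scale on which moments would be taken is itself fitted to the ranks.

### 2.3 Sampling from rank posteriors

The usual Gibbs sampler for (1) redraws each $x_k$ between its two neighbors. When $(a,b)$ is fixed at $(0,1)$, its random-scan version becomes, on the scale $\Phi(x_k)$, the adjacent walk on the simplex. That walk needs order $N^2\log N$ sweeps to mix (Randall and Winkler, 2005; Caputo et al., 2020).

Proposed accelerations for rank likelihoods include a global shift (van Doorn et al., 2020) and a global rescaling (Hoff and Basu, 2026), both based on Liu and Sabatti (2000), as well as Hamiltonian Monte Carlo (Kalaitzis and Silva, 2013). These works do not bound the mixing time.

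The closest general theory is that of Ascolani et al. (2024), who bound the number of Gibbs sweeps for a log-concave target in terms of a condition number. For the spacings used below, that number is at least of order $N$. We adapt their transport argument so that no condition number appears.

## 3 The rank posterior for arbitrary data

### 3.1 Spacing representation

Let $g_j=x_{j+1}-x_j$ for $1\le j<N$. Let $u_j$ and $v_j$ count the cases and controls among the $j$ smallest observations. Define
$$A^U_{jk}=\frac{u_{j\wedge k}(m-u_{j\vee k})}m,\qquad A^V_{jk}=\frac{v_{j\wedge k}(n-v_{j\vee k})}n,\qquad A=A_\beta=b^{-2}A^U+A^V.$$
If $K$ is uniform on $\mathcal U$, then $A^U/m$ is the covariance matrix of the indicators $1(K>j)$, and similarly for $A^V/n$. So these matrices are positive semidefinite and also have nonnegative entries. The diagonal of $A$ is positive unless the samples are perfectly separated, that is, unless $\hat\theta\in\{0,1\}$.

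Since $x_k=x_1+\sum_jg_j1(k>j)$, the centered sums of squares of the latent scores in the two groups, and the difference of the group means, are
$$Q_U=g^\top A^Ug,\qquad Q_V=g^\top A^Vg,\qquad D=\sum_j\Big(\frac{v_j}n-\frac{u_j}m\Big)g_j.$$
Put $T_U=Q_U/b^2$, $T_V=Q_V$ and $T=T_U+T_V=g^\top Ag$.

**Lemma 1.** *Suppose that $\Pi$ is proper. Then $(g,\beta)$ has density proportional to*
$$\exp\{-(m-1)\beta-\tfrac12g^\top A_\beta g\},\qquad g\in(0,\infty)^{N-1},\ \beta\in\mathbb R, \tag{2}$$
*and*
$$a=D+(n^{-1}+b^2m^{-1})^{1/2}\xi, \tag{3}$$
*where $\xi\sim\mathsf N(0,1)$ is independent of $(g,\beta)$. Moreover, $T_U\sim\chi^2_{m-1}$, $T_V\sim\chi^2_n$ and $g/Q_V^{1/2}$ are independent.*

*Proof.* Let $\bar z$ be the mean latent score of the controls. The linear map $x\mapsto(\bar z,g)$ is invertible, and the exponent in (1) equals
$$-\tfrac12\{T+n\bar z^2+m(a-\bar z-D)^2/b^2\}.$$
This gives (3), and integrating out $a$ and $\bar z$ gives (2). By (2), $T_U\sim\chi^2_{m-1}$ given $g$, and $g$ has marginal density proportional to $Q_U^{-(m-1)/2}e^{-Q_V/2}$. In polar coordinates with radius $\rho=Q_V^{1/2}$, this density factors. Its radial part is $\rho^{N-2-(m-1)}e^{-\rho^2/2}=\rho^{n-1}e^{-\rho^2/2}$. ∎

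Perfect separation makes (2) improper, so some overlap is needed. Call the data **$\delta$-overlapping** if the sorted pooled sample can be cut into three consecutive blocks, each with at least $\delta N$ cases and at least $\delta N$ controls.

Suppose that $m/N\to\lambda\in(0,1)$, and that the line can be cut into three intervals which all have positive probability under both score distributions. Then, for some $\delta>0$, the data are almost surely $\delta$-overlapping for all large $N$. This covers every binormal distribution and all four simulation examples of Wang and Martin (2019).

Unless stated otherwise, $c$, $C$ and $N_\delta$ are positive constants that depend only on $\delta$.

### 3.2 Concentration properties

A misspecified posterior can in general split its mass between distant parameter values. The first theorem rules this out.

**Theorem 1.**

(a) *Whenever $\Pi$ is proper, the posterior density of $(\log g_1,\dots,\log g_{N-1},\log b)$ is log-concave, and so is that of $\log b$.*

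(b) *If the data are $\delta$-overlapping and $N\ge N_\delta$, then $\Pi$ is proper, and there is a point $\hat\vartheta$, depending on the data, such that*
$$|\hat\vartheta|\le C\qquad\text{and}\qquad\mathsf E|\vartheta-\hat\vartheta|^4\le CN^{-2}.$$

(c) *If the scores are binormal with parameter $\vartheta^\star$ and $m/N\to\lambda\in(0,1)$, then $\hat\vartheta-\vartheta^\star=O_{\mathsf P}(N^{-1/2})$.*

*Proof.* See Appendix A. ∎

We make two remarks.

- The AUC is a Lipschitz function of $\vartheta$, so it concentrates at the same rate. Part (c) strengthens the almost-everywhere consistency of Gu and Ghosal (2009) to the root-$N$ rate at every parameter value.
- Logarithms of increments are a familiar parametrization of ordinal cutpoints (Albert and Chib, 2001). The same substitution gives log-concavity under dilations in convex geometry (Cordero-Erausquin et al., 2004). It works here because integrating out the two group means leaves matrices with nonnegative entries.

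### 3.3 Distance from the Mann–Whitney statistic

Next we ask where the posterior can concentrate. For $0<\theta<1$, let
$$I(\theta)=\Big[-\sqrt{\frac{1-\theta}\theta},\ \sqrt{\frac\theta{1-\theta}}\,\Big].$$

**Theorem 2.**

(a) *For every data set with a proper posterior,*
$$\mathsf E\eta\in I(\hat\theta)\qquad\text{and}\qquad\mathsf E\,\mathrm{dist}\{\eta,I(\hat\theta)\}\le\frac4{\{(m\wedge n)\hat\theta(1-\hat\theta)\}^{1/2}}.$$

(b) *Let $\theta^\star\in(0,1)$, $\eta^\circ\in I(\theta^\star)$ and $\varepsilon>0$. There are continuous score distributions with AUC $\theta^\star$, and a number $\lambda\in(0,1)$, such that $\Pi(|\eta-\eta^\circ|>\varepsilon)\to0$ almost surely as $N\to\infty$ with $m/N\to\lambda$.*

*Proof.* See Appendix B. ∎

The theorem can be read in several ways.

- Part (a) needs neither $\delta$-overlap nor balance. It shows that a large binormal AUC certifies something without any model: if $\bar\eta=\mathsf E\eta>0$, then $\hat\theta\ge\bar\eta^2/(1+\bar\eta^2)$. For example, $\Phi(\bar\eta)=0.95$ forces $\hat\theta>0.73$.
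- The lower endpoint of $I(\theta^\star)$ is always negative. So, however close the true AUC is to one, the rank posterior can become certain that the classifier is worse than chance. In particular, the slow convergence to $\theta^\star$ suggested by Wang and Martin (2019) does not hold in general.
- The examples behind part (b) have a small proportion $\lambda$ of cases. The bound is sharp over all designs. We do not claim that it is sharp for a prescribed $\lambda$.

### 3.4 A fast Gibbs sampler

Lemma 1 suggests updating spacings in place of scores. Changing $g_j$ moves all the latent scores on one side of a gap relative to those on the other side. The full conditionals are still truncated normal, and there is nothing to tune.

> **Algorithm 1: spacing sampler.**
>
> Draw $g_1,\dots,g_{N-1}$ independently from $\mathsf{Unif}(0,1/N)$, and draw $b^2\sim Q_U/\chi^2_{m-1}$. Then repeat the following sweep.
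>
> 1. Do the following $N-1$ times. Choose $j$ uniformly, and redraw $g_j$ from $\mathsf N\big(-A_{jj}^{-1}\sum_{k\ne j}A_{jk}g_k,\ A_{jj}^{-1}\big)$ restricted to $(0,\infty)$.
> 2. Draw $b^2\sim Q_U/\chi^2_{m-1}$.
> 3. Draw $a$ from (3), and record $\Phi\{a(1+b^2)^{-1/2}\}$.

The matrix $A$ need not be stored, because
$$m(A^Ug)_j=(m-u_j)\sum_{k\le j}u_kg_k+u_j\sum_{k>j}(m-u_k)g_k,$$
and likewise for $A^V$. If these partial sums are kept in binary trees, a sweep takes $O(N\log N)$ operations, counting a univariate random draw as one operation.

The analysis of Step 1 rests on a general inequality for truncated normal distributions. Write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Proposition 1.** *Let $A$ be any $p\times p$ positive semidefinite matrix with nonnegative entries and positive diagonal. Let $\nu$ have density proportional to $e^{-g^\top Ag/2}$ on $(0,\infty)^p$, and let $P_j$ be the kernel that redraws $g_j$ from its conditional distribution under $\nu$. Then, for every probability measure $\mu$,*
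$$\frac1p\sum_{j=1}^p\mathrm{KL}(\mu P_j\,|\,\nu)\le\Big(1-\frac1{2p}\Big)\mathrm{KL}(\mu\,|\,\nu).$$

**Theorem 3.**

(a) *If $0<\hat\theta<1$ and $b$ is held fixed, Step 1 multiplies the Kullback–Leibler divergence from the conditional posterior of $g$ by at most $e^{-1/2}$.*

(b) *Whenever $\Pi$ is proper, the chain of spacings in Algorithm 1 is reversible, has nonnegative spectrum, and has spectral gap at least $\{3+72N\,\mathsf{Var}(\beta)\}^{-1}$.*

(c) *If the data are $\delta$-overlapping and $N\ge N_\delta$, this gap is at least $c$. Moreover, for every $t$, the law of $(g,a,b)$ after $t$ sweeps is within $CN^{1/2}e^{-ct}$ of the posterior in total variation.*

*Proof.* Proposition 1 and Theorem 3 are proved in Appendix C. ∎

For overlapping data, this has two practical consequences.

- A draw with total variation error $\varepsilon$ costs $O\{\log(N/\varepsilon)\}$ sweeps, or $O\{N\log N\log(N/\varepsilon)\}$ operations. Up to the logarithms, this is the cost of reading the ranks.
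- At stationarity, an average over $t$ sweeps has variance at most $C/t$ times the posterior variance. So the effective sample size per sweep stays bounded below as $N$ grows.

## 4 Examples

When cases are rare, the controls determine the transformation $H$, and the bias can be calculated.

**Proposition 2.** *Let $V\sim\mathsf N(0,1)$, and let $U$ have a continuous distribution with compact support, mean $\mu$ and variance $\sigma^2$. For every $\varepsilon>0$, there is $\lambda_0>0$ such that, if $m\to\infty$ and $\limsup m/N<\lambda_0$, then almost surely $\Pi$ is eventually proper and*
$$\Pi\big(|\eta-\mu(1+\sigma^2)^{-1/2}|>\varepsilon\big)\to0.$$

*Proof.* See Appendix B. ∎

Table 1 evaluates this formula when the cases form two narrow clusters. In the first and third rows, the rank posterior gets the direction of the effect wrong. The entries are limits as the cluster widths and $m/N$ tend to zero, and are not simulation results. Clusters far in the tails may require a very large imbalance.

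| Cluster locations | Weights | True AUC | Rank posterior limit | Range in Theorem 2 |
|---|---|---|---|---|
| $1,\ -3$ | $0.7,\ 0.3$ | 0.59 | 0.46 | $[0.20,\,0.88]$ |
| $3,\ -1$ | $0.5,\ 0.5$ | 0.58 | 0.67 | $[0.20,\,0.88]$ |
| $2,\ -10$ | $0.8,\ 0.2$ | 0.78 | 0.47 | $[0.30,\,0.97]$ |

*Table 1: True and binormal AUC with standard normal controls and rare cases.*

## 5 Conclusion

For overlapping samples, the binormal rank posterior concentrates at the parametric rate and can be sampled in nearly linear time, whether or not the model holds. Its location can be wrong, and Theorem 2 gives the exact range of that error. So a narrow, stable and well-mixed rank posterior is no evidence for binormality, and a comparison with $\hat\theta$ remains informative.

Proposition 1 also applies to three or more groups with fixed scales and flat priors on the means, as in the analysis of ROC surfaces. Each further group adds another matrix of the form $A^U$.

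Two questions remain. One is the exact range of the bias at a prescribed sampling ratio, especially $m=n$. The other is the practical performance of Algorithm 1. We have not tested it numerically, and we have not tried to optimize the dependence of our constants on $\delta$.

## Appendix A. Proof of Theorem 1

### A.1 Convexity

Put $y_j=\log g_j$. By (2), the density of $(y,\beta)$ is proportional to $e^{-\Psi}$, where
$$\Psi=(m-1)\beta-\sum_jy_j+\frac12\sum_{j,k}\big(A^U_{jk}e^{y_j+y_k-2\beta}+A^V_{jk}e^{y_j+y_k}\big).$$
The exponentials have nonnegative coefficients, so $\Psi$ is convex. Marginals of log-concave densities are log-concave, which proves (a).

For (b) we need a quantitative version. Assume only that $0<\hat\theta<1$. Then $Z(\beta)=\int e^{-T/2}dg$ is finite. Let $\mathsf E_\beta$ and $\mathsf{Var}_\beta$ refer to the density $e^{-T/2}/Z(\beta)$. Define
$$r_j^U=b^{-2}g_j(A^Ug)_j,\qquad r_j^V=g_j(A^Vg)_j,\qquad r_j=r_j^U+r_j^V.$$
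These are nonnegative, and they sum over $j$ to $T_U$, $T_V$ and $T$, respectively. Since $\partial\Psi/\partial y_j=r_j-1$, integration by parts gives
$$\mathsf E_\beta r_j=1,\qquad\mathsf E_\beta T=N-1. \tag{4}$$

The Hessian of $\Psi$ in $y$ is $M=M^U+M^V$, where
$$M^U=\mathrm{diag}(r^U)+b^{-2}(g_jA^U_{jk}g_k)_{j,k}\succeq\mathrm{diag}(r^U),$$
and similarly $M^V\succeq\mathrm{diag}(r^V)$. The inequality of Brascamp and Lieb (1976), valid for any smooth potential with positive definite Hessian, gives
$$\mathsf{Var}_\beta f\le\mathsf E_\beta\{(\nabla_yf)^\top M^{-1}\nabla_yf\}\le\mathsf E_\beta\sum_j(\partial_{y_j}f)^2/r_j. \tag{5}$$

For $f=T_U$, we have $\nabla_yf=M^U\mathbf 1$ and $\mathbf 1^\top M^U\mathbf 1=2T_U$. Completing the square,
$$(\nabla_yf)^\top M^{-1}\nabla_yf=2T_U-\min_z\{(z-\mathbf 1)^\top M^U(z-\mathbf 1)+z^\top M^Vz\}\le2T_U-\sum_j\frac{r_j^Ur_j^V}{r_j}.$$

The marginal density of $\beta$ is proportional to $e^{-F}$, with $F(\beta)=(m-1)\beta-\log Z(\beta)$. Put $\tau=\mathsf E_\beta T_U$. Differentiating, and using (4) and (5),
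$$F'=m-1-\tau=\mathsf E_\beta T_V-n,\qquad F''=2\tau-\mathsf{Var}_\beta T_U\ge\mathsf E_\beta\sum_j\frac{r_j^Ur_j^V}{r_j}. \tag{6}$$
In particular,
$$0\le F''\le2N,\qquad\mathsf{Var}_\beta T_U\le2N. \tag{7}$$
If $f$ is a function of $g$ with at most polynomial growth, the derivative of $\mathsf E_\beta f$ is the covariance of $f$ and $T_U$. Therefore
$$\Big(\frac d{d\beta}\mathsf E_\beta f\Big)^2\le2N\,\mathsf{Var}_\beta f. \tag{8}$$

### A.2 Concentration of the scale

Now let the data be $\delta$-overlapping. Let $J$ be the set of $j$ such that the first block lies in $\{1,\dots,j\}$ and the third lies in $\{j+1,\dots,N\}$. Then $|J|\ge2\delta N$. For $j\in J$, each of $u_j$, $m-u_j$, $v_j$ and $n-v_j$ is at least $\delta N$. Put $L=\sum_{j\in J}g_j$.

*Curvature.* For $j,k\in J$, both $A^U_{jk}$ and $A^V_{jk}$ are at least $\delta^2N$. So $b^2r_j^U$ and $r_j^V$ are at least $\delta^2NLg_j$ for $j\in J$, and (6) gives
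$$F''\ge\delta^2N(1+b^2)^{-1}\mathsf E_\beta L^2.$$
Since $A^U_{jj}$ and $A^V_{jj}$ are at most $N/4$, the Cauchy–Schwarz inequality gives
$$(Ag)_j\le(A_{jj}T)^{1/2}\le\tfrac12\{N(1+b^{-2})T\}^{1/2}. \tag{9}$$
By (4) and (9),
$$2\delta N\le\mathsf E_\beta\sum_{j\in J}r_j\le\tfrac12N(1+b^{-2})^{1/2}(\mathsf E_\beta L^2)^{1/2}.$$
Combining these bounds,
$$F''(\beta)\ge4\delta^4N/\cosh^2\beta. \tag{10}$$

*Location of the mode.* Let $\ell=\lceil\delta N/4\rceil$ and $J_V=\{j:\ell\le v_j\le n-\ell\}$. This set contains the ranks of $n-2\ell+1$ controls and of all the cases in the middle block. Hence $|J_V|\ge n+\delta N/2-1$.

On $J_V\times J_V$ we have $A^V_{jk}\ge\delta^2N/16$, so $\sum_{j\in J_V}g_j\le4\delta^{-1}(T_V/N)^{1/2}$. As in (9), $r_j^U\le g_j(NT_U)^{1/2}/(2b)$. It follows that $\sum_{j\in J_V}r_j^U\le T/(\delta b)$. By (4) and (6),
$$F'\ge\sum_{j\in J_V}(1-\mathsf E_\beta r_j^U)-n\ge\frac{\delta N}2-1-\frac N{\delta b}.$$
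The same argument for $J_U=\{j:\ell\le u_j\le m-\ell\}$ gives $\sum_{j\in J_U}r_j^V\le bT/\delta$, and hence
$$F'\le-\frac{\delta N}2+\frac{bN}\delta.$$
For large $N$, then, $F'<0$ at $b=\delta^2/4$ and $F'>0$ at $b=4/\delta^2$. Since $F$ is convex, $\Pi$ is proper, and $F$ has a minimizer $\hat\beta$ with $|\hat\beta|\le\log(4/\delta^2)$.

By (7), the posterior density of $\beta$ at $\hat\beta$ is at most $N^{1/2}$. Using (10) on $[\hat\beta-1,\hat\beta+1]$ and convexity outside that interval, we find that this density satisfies
$$\pi(\beta)\le N^{1/2}\exp\{-cN\min(|\beta-\hat\beta|^2,|\beta-\hat\beta|)\}. \tag{11}$$

### A.3 Concentration of the location

Write $C_\beta$ for any quantity of the form $Ce^{C|\beta|}$. Put $\kappa_k=k\wedge(N-k)$ and $\Lambda=\sum_k\kappa_kg_k$. For $j\in J$ and every $k$, the definitions give $A^U_{jk}+A^V_{jk}\ge\delta\kappa_k$. Summing against $g$ over either index, and using (9), we obtain
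$$(Ag)_k\ge\kappa_kL/C_\beta,\qquad\Lambda\le C_\beta(NT)^{1/2}. \tag{12}$$

The moment $\mathsf E_\beta L^{-2}$ is finite because $|J|>2$. Integration by parts in the variables $y_j$, $j\in J$, followed by (9), gives
$$(|J|-2)\,\mathsf E_\beta L^{-2}=\mathsf E_\beta\Big(L^{-2}\sum_{j\in J}r_j\Big)\le C_\beta N(\mathsf E_\beta L^{-2})^{1/2}.$$
Thus $\mathsf E_\beta L^{-2}\le C_\beta$.

The coefficient of $g_k$ in $D$ is at most $C\kappa_k/N$ in absolute value. By (4), (5) and (12),
$$\mathsf E_\beta|D|\le C_\beta,\qquad\mathsf{Var}_\beta D\le C_\beta N^{-2}\,\mathsf E_\beta(\Lambda/L)\le C_\beta/N.$$
Set $\hat a=\mathsf E_{\hat\beta}D$, which is bounded. By (8), $|\mathsf E_\beta D-\hat a|\le C_\beta|\beta-\hat\beta|$.

Given $\beta$, the vector $g$ is log-concave because $A$ is positive semidefinite. So is the linear function $D$. Its fourth central moment is therefore at most a universal multiple of its squared variance. With (3), this yields
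$$\mathsf E\{(a-\hat a)^4\mid\beta\}\le C_\beta(N^{-2}+|\beta-\hat\beta|^4).$$
Integrating against (11) proves (b), with $\hat\vartheta=(\hat a,\hat\beta)$.

### A.4 The correctly specified case

Fix $\delta$ so that the data are $\delta$-overlapping with probability tending to one. Let $\mathsf P_\vartheta(s)$ be the probability of an ordering $s$ of the group labels, and put $W(s)=\int\mathsf P_\vartheta(s)\,d\vartheta$.

For large $K$ and $i\ge0$, let $\rho_i=2^iKN^{-1/2}$. Let $E_i$ be the set of $\delta$-overlapping orderings with $\rho_i<|\hat\vartheta-\vartheta^\star|\le2\rho_i$. By (b), for $s\in E_i$, the disc of radius $3\rho_i$ about $\vartheta^\star$ has posterior probability at least $1/2$. Since $\sum_s\mathsf P_\vartheta(s)=1$, this implies $\sum_{s\in E_i}W(s)\le C\rho_i^2$.

Also by (b), for $s\in E_i$, the disc $\mathcal B$ of radius $N^{-1/2}$ about $\vartheta^\star$ has posterior probability at most $C/(N^2\rho_i^4)$. With $E=\bigcup_iE_i$,
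$$\int_{\mathcal B}\mathsf P_\vartheta(E)\,d\vartheta=\sum_i\sum_{s\in E_i}W(s)\,\Pi(\mathcal B\mid s)\le\sum_i\frac C{N^2\rho_i^2}\le\frac C{NK^2}.$$
So $\mathsf P_\vartheta(E)\le C/K^2$ for some $\vartheta\in\mathcal B$. For the latent normal samples, the likelihood ratio of $\vartheta^\star$ to this $\vartheta$ has second moment $\{1+O(1/N)\}^m=O(1)$ under $\vartheta$. The Cauchy–Schwarz inequality gives $\mathsf P_{\vartheta^\star}(E)=O(1/K)$, uniformly in large $N$. This proves (c). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 2

### B.1 Proof of Theorem 2(a)

Fix $x$, and subtract the latent score of a random control from that of an independent random case. The difference has mean $D$ and variance $S^2=Q_U/m+Q_V/n$, and it is positive with probability $\hat\theta$.

Put $\gamma=D/S$. Cantelli's inequality gives $1-\hat\theta\le(1+\gamma^2)^{-1}$ if $\gamma>0$, and $\hat\theta\le(1+\gamma^2)^{-1}$ if $\gamma<0$. Hence $\gamma\in I(\hat\theta)$ for every $x$.

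Let $X=T_U/m$, $Y=T_V/n$ and $\omega=Q_U/(mS^2)$. Then $1+b^2=S^2/h$, where
$$h=\{\omega/X+(1-\omega)/Y\}^{-1}.$$
By (3),
$$\eta=\gamma h^{1/2}+e,\qquad\text{with }\mathsf Ee=0\text{ and }\mathsf Ee^2\le(m\wedge n)^{-1}.$$

The pair $(\gamma,\omega)$ is unchanged when $g$ is rescaled. By Lemma 1, it is therefore independent of $(X,Y)$. A harmonic mean is at most the corresponding arithmetic mean, so
$$0\le\mathsf E(h^{1/2}\mid\gamma,\omega)\le\{\omega\,\mathsf EX+(1-\omega)\,\mathsf EY\}^{1/2}\le1.$$
Since $I(\hat\theta)$ is an interval containing zero, it follows that $\mathsf E\eta\in I(\hat\theta)$.

Finally, $h$ lies between $X$ and $Y$. Hence
$$\mathsf E|h^{1/2}-1|\le\mathsf E|X-1|+\mathsf E|Y-1|\le\{8/(m\wedge n)\}^{1/2}.$$
The second assertion follows from $\mathrm{dist}\{\eta,I(\hat\theta)\}\le|\gamma|\,|h^{1/2}-1|+|e|$ and $\max(|\gamma|,2)\le\{\hat\theta(1-\hat\theta)\}^{-1/2}$. ∎

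### B.2 Proof of Proposition 2

In this proof, constants depend on the law of $U$. Let $\mathsf Q$ be the law of the order statistics of $N$ standard normal variables. Let $R_1<\dots<R_m$ be the ranks of the cases, and put $w_i=x_{R_i}$. Integrating $\vartheta$ out of (1) shows that $\Pi(dx)\propto\Omega\,\mathsf Q(dx)$, where
$$\Omega=(Q_U/m)^{-(m-1)/2}\exp\Big(\frac12\sum_iw_i^2\Big).$$
We show that this weight is too small to overcome the concentration of $\mathsf Q$.

By the Glivenko–Cantelli theorem, almost surely
$$\max_i|R_i/N-\Phi(U_{(i)})|\le m/N+o(1). \tag{13}$$
Put $i'=\lceil m/4\rceil$ and $i''=m+1-i'$. The law of $U$ is continuous and compactly supported. So, for small $\lambda_0$, eventually $cN\le R_i\le(1-c)N$ for all $i$, and $k:=R_{i''}-R_{i'}\ge cN$.

Under $\mathsf Q$, the variable $\Delta=\Phi(w_{i''})-\Phi(w_{i'})$ is $\mathsf{Beta}(k,N+1-k)$. We have $Q_U/m\ge(w_{i''}-w_{i'})^2/16\ge\Delta^2/16$. If $m\le cN/8$, then
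$$\mathsf E_{\mathsf Q}\Delta^{-4m}=\prod_{l=1}^{4m}\frac{N+1-l}{k-l}\le(2/c)^{4m}.$$

For each $i$, at least $cN$ coordinates of $x$ have absolute value at least $|w_i|$. Hence $\sum_iw_i^2\le m|x|^2/(cN)$, and
$$\mathsf E_{\mathsf Q}\exp\Big(2\sum_iw_i^2\Big)\le\{1-4m/(cN)\}^{-N/2}\le e^{Cm}.$$
By the Cauchy–Schwarz inequality, $\mathsf E_{\mathsf Q}\Omega^2\le e^{Cm}$. In particular, $\Pi$ is proper.

Fix $\varepsilon'\in(0,1)$, and let $G=\{\max_i|w_i-U_{(i)}|\le\varepsilon'\}$. By (13) and the Dvoretzky–Kiefer–Wolfowitz inequality, eventually $\mathsf Q(G^c)\le2e^{-c'N}$. Here $c'>0$ depends on $\varepsilon'$, and the same $c'$ works for all sufficiently small $\lambda_0$. On $G$, we have $\Omega\ge e^{-Cm}$. Thus
$$\Pi(G^c)\le\frac{\{\mathsf Q(G^c)\,\mathsf E_{\mathsf Q}\Omega^2\}^{1/2}}{e^{-Cm}\,\mathsf Q(G)}\le Ce^{Cm-c'N/2},$$
which tends to zero if $\lambda_0$ is small enough.

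On $G$, the mean $\bar w$ and the standard deviation $(Q_U/m)^{1/2}$ of the $w_i$ are within $\varepsilon'+o(1)$ of $\mu$ and $\sigma$. Given $x$, we have $b^2\sim Q_U/\chi^2_{m-1}$, and then $a\sim\mathsf N(\bar w,b^2/m)$. Taking $\varepsilon'$ small proves the proposition. ∎

### B.3 Proof of Theorem 2(b)

Let $V\sim\mathsf N(0,1)$ and fix $s\in(0,1)$. Let $U$ equal $sK$ with probability $q$ and $-(1-s)K$ otherwise, plus an independent $\mathsf{Unif}(-1,1)$ variable. For large $K$, we can choose $q$ so that the AUC is exactly $\theta^\star$, and then $q\to\theta^\star$ as $K\to\infty$. Moreover,
$$\frac\mu{(1+\sigma^2)^{1/2}}=\frac{K(s-1+q)}{\{4/3+q(1-q)K^2\}^{1/2}}\longrightarrow\frac{s-1+\theta^\star}{\{\theta^\star(1-\theta^\star)\}^{1/2}}.$$
As $s$ varies, the limit covers the interior of $I(\theta^\star)$. Choose $s$ and $K$ so that the left side is within $\varepsilon/2$ of $\eta^\circ$. Then apply Proposition 2 with $\varepsilon/2$, and take any $\lambda\in(0,\lambda_0)$. ∎

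## Appendix C. Proofs of Proposition 1 and Theorem 3

### C.1 Proof of Proposition 1

Following Ascolani et al. (2024), we move one coordinate at a time along a triangular transport map. The new ingredient is inequality (14), which replaces their smoothness and strong convexity assumptions.

Let $q(g)=g^\top Ag/2$. For $g,h\in(0,\infty)^p$, let $g^{[j]}$ be $g$ with its $j$th coordinate replaced by $(g_jh_j)^{1/2}$. The entries of $A$ are nonnegative, so the inequality of arithmetic and geometric means gives
$$q(g^{[j]})-q(g)=\{(g_jh_j)^{1/2}-g_j\}\sum_{k\ne j}A_{jk}g_k+\tfrac12A_{jj}g_j(h_j-g_j)\le\tfrac12(h_j-g_j)(Ag)_j.$$
Since $q$ is convex, the sum of the right side over $j$ is at most $\{q(h)-q(g)\}/2$.

In the coordinates $y=\log g$, the density of $\nu$ is proportional to $e^{-\psi}$, where $\psi(y)=q(e^y)-\sum_jy_j$. We have therefore shown that, for all $y,z\in\mathbb R^p$,
$$\sum_j\big\{\psi\big(y+\tfrac12(z_j-y_j)e_j\big)-\psi(y)\big\}\le\tfrac12\{\psi(z)-\psi(y)\}. \tag{14}$$

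It suffices to treat the case where $d\mu/d\nu$ is continuous and bounded away from zero and infinity. Indeed, any $\mu$ with finite divergence is a total variation limit of such measures whose divergences also converge, and the left side of the proposition is lower semicontinuous. The $y$-densities of $\mu$ and $\nu$ are then bounded by a multiple of $\prod_j\exp(y_j-A_{jj}e^{2y_j}/2)$. So all their marginal densities are positive and continuous, with finite entropy.

Let $\Theta$ be the Knothe–Rosenblatt map from $\mu$ to $\nu$. Its $j$th component depends only on $y_1,\dots,y_j$, is an increasing $C^1$ bijection in $y_j$, and satisfies
$$\mu(y_j\mid y_{<j})=\nu(\Theta_j\mid\Theta_{<j})\,\partial_j\Theta_j.$$
In particular, $\log\partial_j\Theta_j$ is $\mu$-integrable, and
$$\mathsf E_\mu\Big\{\psi(\Theta)-\psi(y)-\sum_j\log\partial_j\Theta_j\Big\}=-\mathrm{KL}(\mu\,|\,\nu). \tag{15}$$

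Let $\mu_j$ be the law of $y^{[j]}=y+\frac12(\Theta_j-y_j)e_j$ under $\mu$. A change of variable in the $j$th coordinate gives
$$\mathrm{KL}(\mu_j\,|\,\nu)=\mathrm{KL}(\mu\,|\,\nu)+\mathsf E_\mu\Big\{\psi(y^{[j]})-\psi(y)-\log\frac{1+\partial_j\Theta_j}2\Big\}.$$
Use $\log\{(1+t)/2\}\ge\frac12\log t$, sum over $j$, and apply (14) and (15). The result is
$$\sum_j\mathrm{KL}(\mu_j\,|\,\nu)\le(p-\tfrac12)\,\mathrm{KL}(\mu\,|\,\nu).$$
Finally, $\mu_j$ and $\mu$ have the same marginal for the coordinates other than $j$. By the chain rule, $\mu P_j$ has the smallest divergence from $\nu$ among all measures with that marginal. ∎

### C.2 Proof of Theorem 3(a) and (b)

Let $p=N-1$ and $P=p^{-1}\sum_jP_j$, so that Step 1 has kernel $P^p$. Part (a) follows from Proposition 1, the convexity of $\mathrm{KL}$, and $\{1-1/(2p)\}^p\le e^{-1/2}$.

For (b), apply Proposition 1 to $\mu=(1+\varepsilon f)\nu$, with $f$ bounded and centered, and let $\varepsilon\to0$. Each $P_j$ is an orthogonal projection in $L^2(\nu)$, so this gives $0\le\langle f,Pf\rangle\le\{1-1/(2p)\}\|f\|^2$. Hence, for each $\beta$, we have $0\preceq P^p\preceq e^{-1/2}$ on centered functions.

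The chain of spacings has transition operator $\mathcal Kf=\mathsf E(P^pf\mid g)$. It is self-adjoint and nonnegative, and
$$\langle f,f-\mathcal Kf\rangle\ge(1-e^{-1/2})\,\mathsf E\,\mathsf{Var}_\beta f.$$

A log-concave random variable $\beta$ on the line satisfies $\mathsf{Var}\,k(\beta)\le12\,\mathsf{Var}(\beta)\,\mathsf Ek'(\beta)^2$ for smooth $k$ (Bobkov, 1999). Take $k(\beta)=\mathsf E_\beta f$, and use Theorem 1(a) and (8). For bounded $f$, this gives
$$\mathsf{Var}f=\mathsf E\,\mathsf{Var}_\beta f+\mathsf{Var}\,k(\beta)\le\{1+24N\,\mathsf{Var}(\beta)\}\,\mathsf E\,\mathsf{Var}_\beta f.$$
Bounded functions are dense in $L^2$ and $1-e^{-1/2}>1/3$, so (b) follows. ∎

### C.3 Proof of Theorem 3(c)

The bound on the gap follows from (b) and Theorem 1(b). The gap alone would give a mixing time of order $N$ from our starting distribution. To obtain order $\log N$, we prove that a full sweep contracts entropy.

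*Step 1: the starting distribution.* Let $|\beta-\hat\beta|\le1$. By (12), $T/2\ge\Lambda-CN$, so
$$Z(\beta)\le e^{CN}\prod_k\kappa_k^{-1}\le e^{CN}N^{-(N-1)}.$$
On the cube $(0,1/N)^{N-1}$ we have $T\le CN$. So the conditional density of $g$ is at least $e^{-CN}N^{N-1}$ there. Also, $\Pi(|\beta-\hat\beta|\le1)\ge1/2$ by (11). Hence the initial law has density at most $e^{C_0N}$ relative to the posterior, for some $C_0=C_0(\delta)$. By stationarity, the same bound holds after every sweep.

*Step 2: truncation.* By (11), we can choose $B=B(\delta)\ge|\hat\beta|+1$ such that $\Pi(|\beta|>B)\le e^{-(C_0+1)N}$. Let $\Pi^B$ be the posterior of $(g,\beta)$ conditioned on $|\beta|\le B$. Consider the version of Algorithm 1 in which every draw of $\beta$ is conditioned to lie in $[-B,B]$.

The two chains can be coupled to agree until the original one draws a value of $\beta$ outside $[-B,B]$. By Step 1, this happens within $t$ sweeps with probability at most $(t+1)e^{-N}$. The argument of Step 1 also bounds the initial density of the truncated chain, relative to $\Pi^B$, by $e^{C_0N}$.

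*Step 3: the entropy carried by $\beta$.* Just after a draw of $\beta$, the truncated chain has law $\mu=f(g)\,\Pi^B$ with $f$ bounded. Write
$$\mathrm{KL}(\mu\,|\,\Pi^B)=\mathcal D_1+\mathcal D_2,$$
where $\mathcal D_1$ is the divergence between the $\beta$-marginals, and $\mathcal D_2$ is the $\mu$-average divergence between the conditional laws of $g$ given $\beta$. We claim that
$$s\mathcal D_1\le\mathcal D_2\qquad\text{for some }s=s(\delta)>0. \tag{16}$$

Both $\beta$-marginals have positive continuous densities on $[-B,B]$. Let $\Theta$ be the increasing $C^1$ map that takes the first to the second, and put $v=\Theta(\beta)-\beta$, so that $|v|\le2B$. By (10), $F''\ge c_1N$ on $[-B,B]$ for some $c_1=c_1(\delta)$. A change of variable and (6) give
$$\mathsf E_\mu\log\Theta'=\mathcal D_1+\mathsf E_\mu\{F(\Theta)-F(\beta)\}\ge\mathcal D_1+\mathsf E_\mu\{(m-1-\tau)v+\tfrac12c_1Nv^2\}. \tag{17}$$

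Let $0<s\le1/(16B)$. The law of $(g,\beta+sv)$ has the same $g$-marginal as $\mu$. Among measures with that marginal, $\mu$ has the smallest divergence from $\Pi^B$. Put $\zeta=(1-e^{-2sv})/2$. Computing the difference of the two divergences from (2), we get
$$0\le\mathsf E_\mu\{(m-1)sv-\zeta T_U-\log(1-s+s\Theta')\}.$$
Since $\log(1-s+s\Theta')\ge s\log\Theta'$, it follows from (17) that
$$s\mathcal D_1\le\mathsf E_\mu\{-\zeta T_U+s\tau v-\tfrac12sc_1Nv^2\}. \tag{18}$$

Because $|sv|\le1/8$, we have $|\zeta|\le\min(1/4,\,2s|v|)$ and $0\le sv-\zeta\le2s^2v^2$. For $|z|\le1/4$, tilting the conditional law of $g$ by $e^{-zT_U}$ replaces $b^{-2}$ by $(1+2z)b^{-2}$. By (7), the second derivative of $z\mapsto\log\mathsf E_\beta e^{-zT_U}$ is then at most $2N/(1+2z)^2\le8N$. Hence
$$\log\mathsf E_\beta e^{-\zeta T_U}\le-\zeta\tau+4N\zeta^2.$$
The variational formula for $\mathrm{KL}$, applied conditionally on $\beta$, now gives
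$$\mathsf E_\mu(-\zeta T_U)\le\mathcal D_2+\mathsf E_\mu(-\zeta\tau+4N\zeta^2).$$
Substituting in (18) and using $\tau\le N$,
$$s\mathcal D_1\le\mathcal D_2+N(18s^2-\tfrac12sc_1)\,\mathsf E_\mu v^2.$$
Taking also $s\le c_1/36$ proves (16).

*Step 4: conclusion.* By (a), the spacing updates leave $\mathcal D_1$ unchanged and multiply $\mathcal D_2$ by at most $e^{-1/2}$. The next draw of $\beta$ cannot increase the divergence. By (16), each sweep of the truncated chain therefore multiplies the divergence by at most
$$1-(1-e^{-1/2})\frac s{1+s}.$$
The initial divergence is at most $C_0N$. By Pinsker's inequality and Step 2, the total variation distance of the original chain after $t$ sweeps is at most
$$CN^{1/2}e^{-ct}+(t+2)e^{-N}.$$

If $c_2=c_2(\delta)$ is the lower bound on the spectral gap, Step 1 shows that this distance is also at most $e^{C_0N/2-c_2t}$. Use the first bound for $t\le C_0N/c_2$ and the second for larger $t$. After adjusting the constants, the distance is at most $CN^{1/2}e^{-ct}$ for all $t$. Drawing $a$ from its exact conditional distribution (3) does not increase it. ∎
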